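# Finding Basic Solutions of Structured Systems as Fast as Solving Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible solution of $Ax=b$, $x\ge 0$ can be made basic by pivoting. Each pivot inspects all $m$ rows, so this takes quadratic time even when linear equations with $A$ can be solved in nearly linear time. We remove this barrier for Cauchy-like matrices with distinct nodes. If such an $m\times n$ matrix is given by a displacement generator of length $\alpha$, a Las Vegas algorithm turns any feasible solution into an exact basic one in an expected $\alpha^{\omega-1}m^{o(1)}n$ arithmetic operations and comparisons. Here $\omega$ is an exponent for matrix multiplication. Up to the factor $m^{o(1)}$, this is the best bound known for solving linear equations with such a matrix. No assumption is made on degeneracy or conditioning. In particular, a positive measure on $n$ points of the line can be reduced to at most $m$ of those points, preserving its first $m$ moments, in $m^{o(1)}n$ expected operations. The main tool is a short random walk that reduces the dimension and the number of relevant constraints simultaneously.

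**Key Words:** Arithmetic complexity, linear programming, basic solutions, displacement structure, Carathéodory's theorem, positive quadrature.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ with $m\le n$, and let $\bar x$ satisfy

$$Ax=b,\qquad x\ge 0 .$$

We want a *basic* solution, that is, one whose positive components index linearly independent columns of $A$. We also require its support to lie within that of $\bar x$, so that an optimal solution of a linear program remains optimal. Beling and Megiddo [3] call this task *basis crashing*. It is the algorithmic form of Carathéodory's theorem.

The classical bound is $O(m^2n)$ arithmetic operations. Beling and Megiddo lowered it to $O(m^{1.62}n)$ by pivoting in blocks. With rectangular matrix multiplication their method gives $O(m^{2.529})$ for $n=O(m)$; see van den Brand [6]. Grouping columns [13, 15] reduces a long system to logarithmically many systems with $n=O(m)$, but does not speed up that case.

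Behind these bounds lies the question of whether basis crashing costs more than the linear algebra it uses. The gap is widest for structured matrices. A square Vandermonde system can be solved in nearly linear time, yet to our knowledge no subquadratic method was known for crashing an $m\times 2m$ Vandermonde system. This is the problem of thinning a positive quadrature rule to a subset of its nodes [18].

We close the gap for Cauchy-like matrices, which are defined in Section 2. Let $\omega>2$ be any number such that two $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations; the value $2.372$ is admissible [2]. Given a generator of length $\alpha\le m$ for $A$, we find a basic solution in an expected

$$\alpha^{\omega-1}\,n\,2^{O(\sqrt{\log m\,\log\log m})}$$

operations. Univariate moment systems have $\alpha=1$, and for them the bound is optimal up to the last factor. Bivariate and trivariate moment systems take $O(m^{0.69}n)$ and $O(m^{0.92}n)$ operations, fewer than the number of entries of $A$. Every matrix qualifies with $\alpha=m$, which gives $O(m^{1.373}n)$. We also recover an optimal basis from an optimal primal–dual pair at a similar cost.

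The block method of [3] forms subproblems with few columns, but each keeps all the rows. Our subproblems are small in both respects. To find one, we walk randomly until a small set of variables is very close to zero. There we choose a slice of the polyhedron on which these variables alone determine feasibility. The walk is only approximate, but the slice is exact, so every vertex of the slice gives exact zeros.

Several ingredients have precedents. The walk resembles the Dikin and John walks [10, 7] without their Metropolis filter, and Lovett and Meka [14] used a random walk to make many constraints tight. Our potential function is a John-ellipsoid barrier of the kind studied by Lee and Sidford [12]. We double weights as Clarkson does [8], estimate leverage scores as in [19], and use a weak form of restricted invertibility [5]. The new elements are the localization result (Proposition 3.6) and the recursion built on it.

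We count the operations $+,-,\times,\div$, comparisons, and fair random bits at unit cost. We make no claim about bit complexity or numerical stability.

Subscripts that are index sets denote subvectors and submatrices. We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $v/x$ for componentwise division. Throughout, $N$ bounds all dimensions and $\ell=\lceil\log_2N\rceil$. We may assume that $N$ exceeds a suitable absolute constant. The symbol $\tilde O$ hides powers of $\ell$. *With high probability* means with probability at least $1-N^{-c}$, where the constant $c$ can be chosen freely.

## 2. Standard algorithms and tools

It is convenient to work with subspaces. For a subspace $L\subseteq\mathbb R^n$ and a vector $x\ge0$, put

$$L_x=\{v\in L:\ v_i=0\text{ whenever }x_i=0\}.$$

The *vertex problem* $(L,x)$ asks for a nonnegative $\hat x\in x+L_x$ with $L_{\hat x}=\{0\}$. Basis crashing is the case $L=\ker A$.

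The usual algorithm repeats a *ratio test*: choose $v\in L_x$ with a negative component, and move along $v$ until a new component of $x$ vanishes. Each test lowers $\dim L_x$. When $n=2m$, there may be $m$ tests of length at least $m$, however quickly the directions are found.

We next recall displacement structure [9, 17]. Attach distinct real *nodes* $p_i$ to the rows of a matrix $X$, and distinct real nodes $q_j$ to its columns. The *displacement* of $X$ is

$$\nabla X=\operatorname{diag}(p)\,X-X\operatorname{diag}(q).$$

A *generator of length* $\alpha$ is a pair of matrices $G,H$ with $\alpha$ columns each such that $\nabla X=GH^T$. If no $p_i$ equals any $q_j$, then $X_{ij}=(GH^T)_{ij}/(p_i-q_j)$. In that case we call $X$ *Cauchy-like* and represent it by its nodes and generator.

The *Cauchy matrix* with entries $1/(p_i-q_j)$ has a generator of length one, and all its square submatrices are nonsingular. A node is *fresh* if it differs from all nodes already in use.

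**Fact 2.1** ([4]; see [11] for deterministic solvers). *Let $X$ be Cauchy-like, with dimensions at most $n$ and a generator of length $\alpha$. In an expected $\tilde O(\alpha^{\omega-1}n)$ operations one can multiply $X$ or $X^T$ by $\alpha$ vectors. If $X$ is square, a Las Vegas algorithm of the same cost either finds that it is singular or computes a generator of length $\alpha$ for $X^{-1}$.*

If $\alpha$ exceeds a dimension of $X$, dense arithmetic gives the same bound.

An *expression* is a matrix built from Cauchy-like matrices, diagonal matrices and coordinate selections by a bounded number of transpositions, sums, products and inversions. Nodes must match in sums and products. Diagonal matrices and selections preserve nodes, so their displacement is zero.

A subspace has *width* $\alpha$ if it is given as the range of a Cauchy-like matrix with independent columns and a generator of length $\alpha$.

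**Proposition 2.2.** *Let $X$ be an expression whose ingredients have dimensions at most $n$ and generators of length at most $\alpha$. Each of the following takes an expected $\tilde O(\alpha^{\omega-1}n)$ operations:*

(i) *finding a generator of length $O(\alpha)$ for $X$, and multiplying $X$ or $X^T$ by $O(\alpha)$ vectors;*

(ii) *deciding whether $X$, if square, is singular;*

(iii) *representing the range and kernel of $X$ with width $O(\alpha)$, correctly with high probability.*

*Proof:* For (i) and (ii), use induction together with the identities $\nabla(XY)=(\nabla X)Y+X\nabla Y$ and $\nabla(X^T)=-(\nabla X)^T$. To test or invert $X$, take a square Cauchy matrix $C$ with fresh row nodes. Then $CX$ is Cauchy-like and $X^{-1}=(CX)^{-1}C$, so Fact 2.1 applies.

For (iii), let $C_j$ consist of the first $j$ columns of a square Cauchy matrix with fresh column nodes. Let $\Delta$ be diagonal, with independent entries uniform on a polynomially large set. If $j=\operatorname{rank}X$, the Cauchy–Binet formula shows that some $j\times j$ minor of $X\Delta C_j$ is a nonzero polynomial of degree $j$ in $\Delta$. By the Schwartz–Zippel lemma, the columns of this Cauchy-like matrix form a basis of the range with high probability. We find $j$ by binary search, applying (ii) to the Gram matrices.

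If the columns of $M$ are a basis of the range of $X^T$, then $\ker X$ is the range of $I-M(M^TM)^{-1}M^T$. ∎

Consequently, the orthogonal projector onto a subspace of width $\alpha$ is an expression. Scaling the coordinates preserves the width, and passing from $L$ to $L_x$ multiplies it by at most a constant.

**Fact 2.3** ([1]). *From the products of a matrix with $O(\ell)$ random sign vectors, one obtains with high probability estimates of all its squared row norms within a factor of two.*

In particular, we can estimate the diagonal of an orthogonal projector in this way.

## 3. Localization by a random walk

This section constructs the subproblems. The geometric arguments apply to every subspace. The width enters only into the operation counts.

We first show how to select coordinates that can be moved independently of one another by short vectors.

**Algorithm 3.1.** The input is the orthogonal projector $\Pi$ onto a subspace of $\mathbb R^n$ of width $\alpha$, an index set $J$, a number $\tau$, and an integer $r$ with $1\le r\le\tau/64$. Put $\beta_0=64n/\tau$ and $\eta=(4n)^{-2}$.

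*Step 1.* Estimate $\Pi_{ii}$ for $i\in J$. Draw $r$ indices from $J$ independently, with probabilities proportional to the estimates. Let $R$ be the set of indices drawn. (If there is no positive estimate, return the empty set.)

*Step 2.* Put $X=\Pi_{RR}+\eta I$ and estimate the diagonal of $X^{-1}$. Return the set $S$ of indices whose estimate is at most $2\beta_0$.

Fact 2.3 applies in Step 2 because $X^{-1}=BB^T$ for $B=X^{-1}[\,\Pi_{R\bullet}\ \ \sqrt\eta\, I\,]$. The draws are made by comparing partial sums with uniform numbers whose bits are generated as needed. The expected cost is therefore $\tilde O(\alpha^{\omega-1}n)$.

**Proposition 3.2.** *With high probability, $\Pi_{SS}$ is nonsingular and the columns $u_j$ $(j\in S)$ of $\Pi_{\bullet S}\Pi_{SS}^{-1}$ satisfy $\|u_j\|^2\le512n/\tau$. If $\operatorname{tr}\Pi_{JJ}\ge\tau$, then $|S|\ge r/2$ with probability at least $1/3$.*

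Note that $u_j$ lies in the subspace, equals one in position $j$, and vanishes on the rest of $S$.

*Proof:* Assume that all estimates are correct, and put $\phi_i=\Pi e_i$. The matrix $X$ is the Gram matrix of the vectors $(\phi_i,\sqrt\eta\,e_i)$, $i\in R$. Thus $1/(X^{-1})_{jj}$ is the squared distance of the $j$-th vector from the span of the others.

Discarding vectors can only increase these distances, so the diagonal entries of $(X_{SS})^{-1}$ are at most $4\beta_0$. Since $\beta_0\le n$, the least eigenvalue of $X_{SS}$ is at least $1/(4\beta_0n)\ge2\eta$. Hence $\Pi_{SS}\succeq X_{SS}/2$, and $\|u_j\|^2=(\Pi_{SS}^{-1})_{jj}\le8\beta_0$.

For the second claim, fix all draws but one. Let $P$ be the orthogonal projector onto the span of the vectors $\phi_i$ belonging to the fixed draws. Then $\sum_i\|P\phi_i\|^2\le r$. Call $i\in J$ *bad* if $\|P\phi_i\|^2>\Pi_{ii}/2$ or $\Pi_{ii}<\tau/(32n)$.

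The sum of $\Pi_{ii}$ over the bad indices is at most $2r+\tau/32\le\tau/16$. Index $i$ is drawn with probability at most $4\Pi_{ii}/\tau$, so the remaining draw is bad with probability at most $1/4$.

A draw that is not bad has squared distance at least $1/\beta_0$ from the span of the others. It is therefore distinct from them and survives Step 2. By Markov's inequality, at least $r/2$ draws are of this kind with probability at least $1/2$. The constant $1/3$ allows for incorrect estimates. ∎

We now walk in the span of the vectors $u_j$.

**Algorithm 3.3.** The input is a subspace $U\subseteq\mathbb R^n$ of dimension $d\ge1$ and a number $\beta$ with $1\le\beta\le512N$. Choose a power of two $\mu$ with $1/16\le\mu^2\beta\le1/4$. Start at $x=\mathbf 1$, and perform the following steps $T=3000\ell^4$ times.

*Step 1.* Set $a_i=2^{-\ell}$ for every $i$. For the current values of $a$, define

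$$\theta_i=\max\{\mu,\ a_i/x_i\},\qquad \Theta=\operatorname{diag}(\theta),\qquad \rho_i=\frac{\Pi_{ii}}{\theta_i^2x_i^2},$$

where $\Pi$ is the orthogonal projector onto $\Theta U$.

*Step 2.* Repeat $\ell$ times: estimate all the $\rho_i$, double each $a_i$ for which the estimate exceeds $1/2$, and update $\Theta$ and $\Pi$.

*Step 3.* Draw a uniform sign vector $\xi\in\{-1,1\}^n$ and put $g=\ell^{-1}\Theta^{-1}\Pi\xi$. If $|g_i|\le x_i/2$ for every $i$, replace $x$ by $x+g$.

The next proposition says that the walk can bring the boundary very close in many directions while making few coordinates small.

**Proposition 3.4.** *Suppose that $U$ has a basis $u_j$ $(j\in S)$ whose restriction to $S$ is the standard basis, and that $\|u_j\|^2\le\beta$ for all $j\in S$. Algorithm 3.3 ends at a positive point $x\in\mathbf 1+U$. With probability at least $1/(4000\ell^3)$, both of the following hold:*

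(a) *at most $10^9\ell^5\beta d$ components of $x$ are at most $1/2$;*

(b) *$\|v/x\|^2\ge2N^6\|v\|^2$ on a subspace of $U$ of dimension at least $d/(2000\ell^3)$.*

*Proof:* Every increment lies in $U$ and has a symmetric conditional distribution. Thus the walk is a martingale, $\mathbb E x_i=1$ at all times, and $x_i\ge2^{-T}$.

*Displacement.* Since $\theta_i\ge\mu$, each increment has expected squared norm at most $d/(\ell\mu)^2$. Martingale increments are orthogonal, so at the end

$$\mathbb E\|x-\mathbf 1\|^2\le \frac{Td}{\ell^2\mu^2}\le48000\,\ell^2\beta d .$$

Each component counted in (a) contributes at least $1/4$ to this squared norm. By Markov's inequality, (a) fails with probability at most $1/(4000\ell^3)$.

*The weights.* Suppose that the estimates in one execution of Step 2 are correct. We claim that it ends with

$$\rho_i\le1\ \text{ for all } i,\qquad \sum_i a_i^2\le13\,d\ell. \tag{1}$$

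Indeed, $\rho_i$ is the maximum of $v_i^2/x_i^2$ over $v\in U$ with $\|\Theta v\|\le1$, so it never increases during Step 2. If $a_i$ is left unchanged in some round, then $\rho_i\le1$ from that round on. Otherwise $a_i$ ends at one, and we use $a_i^2\rho_i\le\Pi_{ii}\le1$.

An index that is doubled has $\rho_i>1/4$. Each round therefore adds at most $12\sum_i a_i^2\rho_i\le12d$ to $\sum_i a_i^2$, which is initially at most one. This proves (1).

Let $h$ be the relative increment: $h=g/x$ if the move is made, and $h=0$ otherwise. Each $g_i/x_i$ is a weighted sum of independent signs with variance $\rho_i/\ell^2$. Under (1), Hoeffding's inequality shows that the move is refused with probability at most $2Ne^{-\ell^2/8}\le1/12$.

The fourth moment of such a sum is at most three times its squared variance. By Cauchy–Schwarz, refusal thus removes at most half of the variance, and

$$\mathbb E h_i^2\ge\frac{\rho_i}{2\ell^2}. \tag{2}$$

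*The potential.* Fix a basis of $U$ that is orthonormal for the form $\mu^2\|v\|^2$. In this basis, let $f_i\in\mathbb R^d$ represent the functional $v\mapsto v_i/x_i$. Define

$$\Psi(x)=\max_{w\ge0}\Big\{\ln\det\Big(I+\sum_iw_if_if_i^T\Big)-\sum_iw_i\Big\}.$$

The maximum is attained and is nonnegative. It is used only in the analysis.

Let $w$ be a maximizer, and put $Q=I+\sum_iw_if_if_i^T$ and $W=\sum_iw_i$. The optimality conditions are

$$f_i^TQ^{-1}f_i\le1,\quad\text{with equality if }w_i>0. \tag{3}$$

Since $w_if_if_i^T\preceq Q$, they imply $w_i\le1$. They also give $W=d-\operatorname{tr}Q^{-1}$.

Let $\bar u_j$ be the coordinate vector of $u_j$. Then $\|\bar u_j\|\le1/2$ and $I=\sum_{j\in S}x_j\bar u_jf_j^T$. Using $Q\succeq I$ and (3), we obtain

$$\operatorname{tr}Q^{-1}\le\operatorname{tr}Q^{-1/2}=\sum_{j\in S}x_j\,f_j^TQ^{-1/2}\bar u_j\le\frac12\sum_{j\in S}x_j .$$

Hence, at every time,

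$$\mathbb E W\ge d/2. \tag{4}$$

*The gain in one move.* The function $z\mapsto\ln\det(I+\sum_iw_ie^{z_i}f_if_i^T)$ is convex, because Cauchy–Binet writes it as the logarithm of a nonnegative combination of exponentials of linear functions. By (3), its gradient at zero is $w$.

Keep the same $w$ at the new point $x'$, which corresponds to $e^{z_i}=(1+h_i)^{-2}$. This gives

$$\Psi(x')-\Psi(x)\ge-2\sum_iw_i\ln(1+h_i).$$

Since $h$ is symmetric and $-\ln(1-t^2)\ge t^2$, the expected gain is at least $\sum_iw_i\mathbb E h_i^2$. In particular, it is nonnegative even when the estimates fail.

Now assume (1). Let $M$ be the matrix of the form $\|\Theta v\|^2$ in our basis. Then $\rho_i=f_i^TM^{-1}f_i$ and $M\preceq I+\sum_ia_i^2f_if_i^T$. For $w_i>0$, (3) and Cauchy–Schwarz give $1\le\rho_i\cdot f_i^TQ^{-1}MQ^{-1}f_i$. Therefore

$$\sum_{i:\,w_i>0}\frac{w_i}{\rho_i}\le\operatorname{tr}\big(Q^{-1}MQ^{-1}(Q-I)\big)\le\operatorname{tr}(Q^{-1}M)\le d+\sum_ia_i^2\le14\,d\ell .$$

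A second use of Cauchy–Schwarz yields $\sum_iw_i\rho_i\ge W^2/(14d\ell)$.

Given $x$, condition (1) holds with probability at least $1/2$. By (2) and (4), the unconditional expected gain per move is thus at least

$$\frac12\cdot\frac1{2\ell^2}\cdot\frac{d^2/4}{14\,d\ell}=\frac d{224\,\ell^3}.$$

After $T$ moves, $\mathbb E\Psi(x)\ge13\,d\ell$.

*Conclusion.* Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of the form $\|v/x\|^2$ relative to $\|v\|^2$ on $U$ at the final point. Each is at most $4^T$. Let $\nu$ be the number of them that are at least $2N^6$. Since $w_i\le1$ and $\mu^{-2}\le N^2$,

$$\Psi(x)\le\sum_j\ln(1+N^2\lambda_j)\le6\,d\ell+2T\nu .$$

Thus $\mathbb E\nu\ge d/(1000\ell^3)$. As $\nu\le d$, statement (b) holds with probability at least $1/(2000\ell^3)$. Subtracting the probability that (a) fails completes the proof. ∎

A second selection turns the end of the walk into an exact subproblem.

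**Algorithm 3.5.** The input is a subspace $L\subseteq\mathbb R^n$ of dimension $k$ and width $\alpha$, and an integer $r$ with $\ell^4\le r\le k/64$.

*Step 1.* Apply Algorithm 3.1 to the projector onto $L$, with $J=\{1,\dots,n\}$, $\tau=k$, and $r$. Put $d=|S|$. Restart if $d<r/2$.

*Step 2.* Apply Algorithm 3.3 to $U=\operatorname{span}\{u_j:j\in S\}$ with $\beta=512n/k$, obtaining $x$. Put $F=\{i:x_i\le1/2\}$. Restart if $|F|>10^9\ell^5\beta d$.

*Step 3.* Let $Y$ be diagonal with entries $\min\{x_i,N^{-3}\}$. Apply Algorithm 3.1 to the projector $\Pi'$ onto $Y^{-1}U$, with

$$J'=\{i:x_i\le N^{-3}\},\qquad \tau'=\frac{d}{4000\ell^3},\qquad r'=\lfloor\tau'/64\rfloor .$$

Call the resulting set $S'$ and the associated vectors $u'_j$. Restart if $|S'|<r'/2$.

*Step 4.* Return $x$, $F$, and the subspace

$$V=\Big\{Y\sum_{j\in S'}z_ju'_j:\ \sum_{j\in S'}z_j=0\Big\}.$$

**Proposition 3.6.** *With high probability, Algorithm 3.5 uses $\tilde O(\alpha^{\omega-1}n)$ operations and returns a positive point $x\in\mathbf 1+L$, a set $F$, and a subspace $V\subseteq L$ of width $O(\alpha)$ such that:*

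(i) *$\dim V=\Omega(r/\ell^3)$ and $|F|=O(\ell^5rn/k)$;*

(ii) *restriction to $F$ is injective on $V$;*

(iii) *if $v\in V$ and $(x+v)_F\ge0$, then $x+v\ge0$.*

*Proof:* We first bound the number of restarts. Suppose that (b) of Proposition 3.4 holds. The indices outside $J'$ contribute at most $N^6\|v\|^2$ to $\|v/x\|^2$. On the subspace given by (b), we therefore have

$$\sum_{i\in J'}(Y^{-1}v)_i^2\ \ge\ N^6\|v\|^2\ \ge\ \sum_{i\notin J'}(Y^{-1}v)_i^2 .$$

So $Y^{-1}U$ contains at least $2\tau'$ orthonormal vectors, each with at least half of its squared norm on $J'$. It follows that $\operatorname{tr}\Pi'_{J'J'}\ge\tau'$.

By Propositions 3.2 and 3.4, an attempt reaches Step 4 with probability $\Omega(\ell^{-3})$. Hence $O(\ell^4)$ attempts suffice with high probability.

Each attempt uses Proposition 2.2 a polylogarithmic number of times. Restarting any subroutine that exceeds twice its expected cost gives the stated bound with high probability. The walk only rescales the fixed subspace $U$, so $V$ is obtained from $L$ by a bounded number of the constructions in Proposition 2.2. Its width is thus $O(\alpha)$.

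Part (i) follows from the restart conditions and $\dim V=|S'|-1$.

For the remaining parts, note that $S'\subseteq J'\subseteq F$, and that a vector $v\in V$ has $v_j=x_jz_j$ for $j\in S'$. This proves (ii).

If $(x+v)_F\ge0$, then every $z_j\ge-1$. Since the $z_j$ sum to zero, $\sum_j|z_j|\le2N$. Proposition 3.2 gives $\|u'_j\|\le N$, so

$$\|v\|\le N^{-3}\cdot2N\cdot N\le1/2 .$$

Every $i\notin F$ has $x_i>1/2$, and (iii) follows. ∎

## 4. The recursive algorithm

By Proposition 3.6, a subproblem on a small fraction of the coordinates removes nearly the same fraction of the dimension. We apply this recursively. Fix

$$K=2^{\lceil\sqrt{\ell\log_2\ell}\,\rceil},$$

which exceeds any fixed power of $\ell$ when $N$ is large. The values of $N$, $\ell$ and $K$ are the same in all recursive calls.

**Algorithm 4.1.** The input is a vertex problem $(L,x)$ in $\mathbb R^n$, with $n\le N$.

*Step 1.* Compute $L_x$ from the input representation of $L$, and put $k=\dim L_x$. If $k=0$, return $x$.

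*Step 2.* If $k\le K^2$, perform one ratio test and go to Step 1.

*Step 3.* Omit the zero coordinates of $x$ and scale the others so that $x$ becomes $\mathbf 1$. Apply Algorithm 3.5 to the scaled $L_x$ with $r=\lfloor k/K\rfloor$. Denote its output by $x',F,V$.

*Step 4.* Solve the vertex problem $(V_F,x'_F)$ recursively, where $V_F=\{v_F:v\in V\}$. Find the unique $v\in V$ for which $(x'+v)_F$ is the solution obtained.

*Step 5.* Replace $x$ by $x'+v$, expressed in the original coordinates, and go to Step 1.

If the columns of $M$ represent $V$, the vector in Step 4 is recovered as $v=M(M_{F\bullet}^TM_{F\bullet})^{-1}M_{F\bullet}^Tv_F$. Because Step 1 always starts from the input representation, the width does not grow from one iteration to the next.

**Proposition 4.2.** *A vertex problem of width $\alpha$ in $\mathbb R^N$ can be solved by a Las Vegas algorithm in an expected $\alpha^{\omega-1}N\,2^{O(\sqrt{\log N\log\log N})}$ operations.*

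*Proof:* Suppose first that all the high-probability guarantees hold. Proposition 3.6(iii) then keeps $x$ nonnegative.

Consider one execution of Steps 3–5. The recursive call returns a vertex, so no nonzero vector of $V$ vanishes on all the zeros of $x'+v$. Hence the new $L_x$ meets $V$ only in zero. Both are subspaces of the old $L_x$, so $k$ falls by at least

$$\dim V=\Omega\big(k/(K\ell^3)\big).$$

A call with $n$ coordinates therefore makes $O(K\ell^4)$ recursive calls and at most $K^2$ ratio tests. If its width is $\alpha'$, its own cost is $\tilde O(K^2\alpha'^{\,\omega-1}n)$.

Each recursive call has $O(\ell^5n/K)\le n/\sqrt K$ coordinates. The depth of the recursion is thus at most $D=2\ell/\log_2K$. For an absolute constant $C$, the calls at depth $j$ have at most $(C\ell^9)^jN$ coordinates in total and width at most $C^j\alpha$. The total cost is at most

$$K^2\,\ell^{O(D+1)}\,\alpha^{\omega-1}N=\alpha^{\omega-1}N\,2^{O(\sqrt{\ell\log\ell})}.$$

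There are at most $N^2$ calls to randomized subroutines, so all the guarantees hold together with probability at least $1/2$.

Finally, Proposition 2.2(i) and (ii) let us check an answer $\hat x$ without error. We check its signs, its support, and that $\hat x-x\in L$. We also check that $M_{Z\bullet}^TM_{Z\bullet}$ is nonsingular, where $M$ represents $L$ and $Z$ is the zero set of $\hat x$. A run that breaks down, exceeds the time bound, or fails a check is restarted. ∎

Our main result follows.

**Theorem 4.3.** *Let $A$ be an $m\times n$ Cauchy-like matrix, given by its nodes and a generator of length $\alpha$, where $1\le\alpha\le m\le n$. Given a solution $\bar x$ of $Ax=b$, $x\ge0$, a Las Vegas algorithm finds a basic solution supported within the support of $\bar x$ in an expected*

$$\alpha^{\omega-1}\,n\,2^{O(\sqrt{\log m\,\log\log m})}$$

*arithmetic operations and comparisons.*

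*Proof:* Process the columns in groups of at most $m$. We maintain the invariant that the processed columns with positive weight are linearly independent.

These columns and the next group form a set $E$ of size at most $2m$. Proposition 2.2 represents $\ker A_{\bullet E}$ with width $O(\alpha)$. Solving the vertex problem $(\ker A_{\bullet E},x_E)$ with $N=2m$ restores the invariant.

We verify each result directly against $A_{\bullet E}$, testing independence by a Gram matrix, and repeat on failure. There are $\lceil n/m\rceil$ groups. ∎

A better bound for basis crashing would also be a better bound for linear equations. Indeed, let $B$ be a nonsingular Cauchy-like matrix. Appending a column $c$ increases the generator length by at most one. Crashing $[B\ \ c]$ from $\bar x=\mathbf 1$ produces a nonzero kernel vector $\hat x-\bar x$, which determines $B^{-1}c$.

Any matrix can be given a generator of length $m$ in $O(mn)$ operations, so the theorem gives $m^{\omega-1+o(1)}n$ for general systems. Moment systems have much shorter generators.

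**Corollary 4.4.** *Fix $s\ge1$. Let $n$ distinct points of $\mathbb R^s$ carry positive weights, and let $q$ be a degree with $m=\binom{q+s}{s}\le n$. In an expected*

$$m^{(\omega-1)(1-1/s)+o(1)}\,n$$

*operations, one can find positive weights on at most $m$ of the points that preserve all moments of total degree at most $q$.*

*Proof:* As in Theorem 4.3, it suffices to treat $2m$ points at a time. Write the points as $(t_j,z_j)$ with $z_j\in\mathbb R^{s-1}$. After a random shear, checked by sorting, the $t_j$ are distinct. A shear preserves the space of polynomials of degree at most $q$.

The rows of the moment matrix are $(z_j^\kappa t_j^e)_j$, for multi-indices $\kappa$ with $|\kappa|\le q$ and for $0\le e\le q-|\kappa|$. Choose distinct fresh nodes $p_{\kappa e}$, and put $\pi_\kappa(t)=\prod_e(p_{\kappa e}-t)$. For each $\kappa$, the polynomials $\pi_\kappa(t)/(p_{\kappa e}-t)$ form a basis of the polynomials of degree at most $q-|\kappa|$. The moment matrix therefore has the same kernel as the matrix with entries

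$$\frac{z_j^\kappa\,\pi_\kappa(t_j)}{p_{\kappa e}-t_j}.$$

This matrix is Cauchy-like, with one generator column for each $\kappa$. Thus $\alpha=\binom{q+s-1}{s-1}=O(m^{1-1/s})$. Fast multipoint evaluation [17] produces the generator in $\tilde O(\alpha m)$ operations, and Theorem 4.3 applies. ∎

Megiddo [16] showed that an optimal basis can be recovered from an optimal primal–dual pair in strongly polynomial time. Our method applies to this task as well.

**Corollary 4.5.** *Let $A$ be as in Theorem 4.3, with independent rows. Given exact optimal solutions of $\min\{c^Tx:Ax=b,\ x\ge0\}$ and of its dual, one can find a basis that is both primal and dual feasible in an expected $\alpha^{\omega-1}n^{1+o(1)}$ operations.*

*Proof:* Crash the primal solution, and let $B$ be the support of the result. Next solve the vertex problem for the range of $A^T$, starting from the dual slack vector. The zero set $Z$ of the resulting slack vector contains $B$ by complementary slackness, and $A_{\bullet Z}$ has rank $m$. Any basis between $B$ and $Z$ is then primal and dual feasible.

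To extend $B$, consider the subspace $\{A_{\bullet Z}^Ty:A_{\bullet B}^Ty=0\}$, which has dimension $k=m-|B|$. Any set of coordinates that are linearly independent on this subspace can be added to $B$. If $k\ge64$, Algorithm 3.1 with $\tau=k$ and $r=\lfloor k/64\rfloor$ finds $\Omega(k)$ such coordinates with constant probability. Otherwise we add one nonzero coordinate of a nonzero vector of the subspace.

An expected $O(\log m)$ rounds suffice. We verify the final basis by Proposition 2.2(ii) and repeat on failure. ∎

Finally, we note two limits of the method. It relies on a structure that survives the scaling and deletion of columns, so it gives no special speedup for Toeplitz or general sparse matrices. Also, each level of the recursion loses a polylogarithmic factor, and we do not know whether the factor $m^{o(1)}$ in Theorem 4.3 can be made polylogarithmic.
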